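# Secure state estimation over Markov wireless channels: optimal divergence rates without knowing the eavesdropper's link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an unstable, detectable linear Gaussian plant. It sends unquantized packets to a user over a known finite-state Markov channel (FSMC) that supports a bounded mean square error (MSE). The sensor has private randomness, but no acknowledgments and no shared key. A passive eavesdropper intercepts packets according to a stationary ergodic process. We determine how fast her error can be made to grow while the user MSE stays bounded. The best almost sure exponent of the $i$-th eigenvalue of her error covariance is $\min\{a_i,D\}$. Here $a_i$ is the open-loop exponent, and $D$ is the least relative entropy rate of a thinning of her arrival process with respect to the user's. One time-varying code, designed with no information about her link, attains these exponents against every such eavesdropper. Against every FSMC eavesdropper it also attains the best exponent of the MSE. The user's loss of performance vanishes asymptotically. Each packet holds a vector of the size of the state and a header whose length tends to infinity arbitrarily slowly. We also prove that no algorithm can decide, from the parameters of the two FSMCs, whether secrecy is achievable.

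## I. Introduction

In a wireless networked control system, any nearby receiver can overhear the sensor. For an unstable plant, a natural secrecy goal is to keep the error of the legitimate user bounded while the error of the eavesdropper diverges. Tsiamis, Gatsis and Pappas [1] achieved this in expectation by withholding measurements at random, for memoryless links on which the user has the higher reception probability. They asked about general mechanisms and channels, and noted that knowledge of the eavesdropper's link may be unrealistic.

Impicciatore et al. [2], the starting point of this work, took the problem to FSMCs. They proposed a criterion based on average reception probabilities, and they tune the withholding probability from a model of the eavesdropper's link. Section VI shows that averages do not settle the question when the links have memory.

Stronger guarantees are known when there are additional resources. With acknowledgments, scheduling makes the eavesdropper MSE diverge [3]. State-secrecy codes [4], which also use acknowledgments, make her error grow almost surely at the open-loop rate and need no model of her link. The schemes in [5], [6] replace acknowledgments by a secret shared in advance. Wiese et al. [7] use neither resource and obtain exponential divergence for a scalar plant, over nonstochastic channels that are both known to the encoder.

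Two questions remain for stochastic links without feedback or keys. How fast can the eavesdropper's error be made to grow? How much of that rate is lost when her link is unknown? We give the exact rate and prove that none of it is lost.

### A. Paper contribution

The setting is a linear Gaussian plant, unquantized packets, a known FSMC for the user, and a passive stationary ergodic eavesdropper.

* We bound the almost sure growth exponent of every eigenvalue of her error covariance, and the growth exponent of her MSE. The bounds hold for all causal randomized codes with bounded user MSE, including codes tailored to her link.
* We construct one code that meets the almost sure bounds for all these eavesdroppers, and the MSE bound for all FSMC eavesdroppers. Its header may grow arbitrarily slowly. Almost surely, the user's covariance is eventually the same as without secrecy.
* We prove that the existence of a secrecy mechanism for two given FSMCs is undecidable. Nevertheless, our code achieves secrecy whenever any code does.

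To our knowledge these results are new, and the exponents are new even for memoryless links. Several ingredients are borrowed. Secrecy from channel disparity goes back to Wyner [8]. The amplification of one hidden disturbance by the plant is the principle of [4]. That very few key bits can force a large distortion is shown in [9], [10]. Our secret sharing combines general access structures [11] with ramp schemes from random codes [12]. The universality is analogous to that of Hoeffding's test [13]. A different universal optimality, for static messages and a noiseless main channel, is studied in [14]. Probabilistic automata were used to prove uncomputability for channels with memory in [15].

### B. Notation and preliminaries

Logarithms are natural. A prime on a matrix denotes transposition, $\rho(\cdot)$ is the spectral radius, and $\sigma_i(\Sigma)$ is the $i$-th largest eigenvalue of $\Sigma\succeq0$. Relative entropy is written $\mathrm{KL}$, and $\mathrm{kl}$ for two Bernoulli parameters. The symbol $\mathrm{poly}(k)$ denotes a quantity bounded by a polynomial in $k$.

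A *pattern* is a binary string $\omega$ in which 1 marks a delivered packet. Patterns are ordered coordinatewise, and "nonincreasing" refers to this order. The all-zero pattern of length $n$ is $0^n$.

Markov's inequality and the Borel–Cantelli lemma give the following fact.

**(F)** If $X_k\ge0$ and $\sup_k\mathbb E X_k<\infty$, then almost surely $X_k\le k^2$ for all large $k$.

### C. Paper organization

Section II describes the model and Section III defines the exponents. Section IV contains the main theorem and the code. Section V treats computation and undecidability, and Section VI gives examples. Auxiliary proofs are in the appendix.

## II. Problem formulation

The plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Lx(k)+v(k),\tag{1}$$
with $x(k)\in\mathbb R^{n_x}$ and $k\ge0$. The vectors $x(0),w(k),v(k)$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0,Q,R\succ0$.

**Assumption 1.** The pair $(A,L)$ is detectable and $\rho(A)>1$.

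Let $\mu_1\ge\dots\ge\mu_{n_x}$ be the moduli of the eigenvalues of $A$. The open-loop exponents are
$$a_i=2\log\max\{1,\mu_i\},\qquad a=a_1 .$$
Let $d$ be the number of positive $a_i$.

Write $\hat x(k)=\mathbb E[x(k)\mid y(0),\dots,y(k)]$. Its error covariance $\bar\Sigma(k)$ is bounded, by detectability. It is also bounded below by a positive multiple of the identity, since $\bar\Sigma(0)\succ0$ and $\bar\Sigma(k)^{-1}\preceq Q^{-1}+L'R^{-1}L$ for $k\ge1$.

### A. Secrecy mechanism

A *code* forms the packet at time $k$ as a measurable function of $y(0),\dots,y(k)$ and of private randomness independent of the plant. Packets may take values in any standard Borel space. The code is public. The sensor receives no feedback and shares no randomness with the user. Random withholding is a special case, in which a withheld measurement is replaced by a dummy packet.

### B. Wireless link

The indicators $\xi_u(k)$ and $\xi_e(k)$ tell whether packet $k$ reaches the user and the eavesdropper, respectively.

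An *FSMC* is a stationary Markov chain on finitely many modes, with an irreducible aperiodic transition matrix $P$ and stationary law $\pi$. Given the modes, deliveries are independent and have probability $\gamma_m\in[0,1]$ in mode $m$. The average reception probability is $\psi=\sum_m\pi_m\gamma_m$.

The user link is an FSMC $(P_u,\pi_u,\gamma_u)$. Unless stated otherwise, $\xi_e$ is an arbitrary stationary ergodic binary process.

**Assumption 2.** $\rho(A)^2\,\rho\big(P_u\,\mathrm{diag}(1-\gamma_u)\big)<1$.

### C. Probabilistic framework

The two links may depend on each other. Jointly, they are independent of the plant and of the sensor's randomness. Let $p_u,p_e$ be the laws of $\xi_u,\xi_e$, with $n$-slot marginals $p_u^n,p_e^n$ and expectations $\mathbb E_u,\mathbb E_e$.

Let $c_u$ and $C_u$ be the minimum and maximum of $(P_u)_{mn}/\pi_{u,n}$ over $m,n$. By the Markov property, concatenated patterns satisfy
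$$c_u\,p_u(\omega)p_u(\omega')\le p_u(\omega\omega')\le C_u\,p_u(\omega)p_u(\omega').\tag{2}$$
For an FSMC eavesdropper, $C_e$ is defined in the same way.

Since $p_u(0^n)=\pi_u'\big(\mathrm{diag}(1-\gamma_u)P_u\big)^n\mathbf 1$ and $\pi_u>0$, Assumption 2 is equivalent to
$$\sum_n\|A^n\|^2p_u(0^n)<\infty.\tag{3}$$

**Remark 1.** Assumption 2 is the known condition for estimation without secrecy [16], and no code has bounded user MSE without it. If the last $n$ packets are lost, then $w(k-n),\dots,w(k-1)$ are independent of the user's data. Hence the user MSE is at least $\sum_{n=1}^kp_u(0^n)\,\mathrm{tr}\big(A^{n-1}Q(A^{n-1})'\big)$.

## III. Optimal secrecy exponents

Both receivers use exact conditional means. Let $\Sigma_u(k)$ and $\Sigma_e(k)$ be the conditional covariances of $x(k)$ given the receiver's arrivals and packets up to time $k$. By independence, revealing the channel modes changes neither matrix.

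**Definition 1.** A code is *reliable* if $\sup_k\mathbb E\,\mathrm{tr}\,\Sigma_u(k)<\infty$. Following [1], [2], it *achieves secrecy* if in addition $\mathbb E\,\mathrm{tr}\,\Sigma_e(k)\to\infty$.

The benchmark for the user is the covariance $\Sigma_u^*(k)$ obtained by sending $\hat x(k)$ in the clear. It is the conditional covariance given all measurements up to the last delivery, so no code has a smaller MSE. By (3), its expected trace is bounded.

For a given code and $\omega\in\{0,1\}^{k+1}$, let $V_k(\omega)$ be the minimum MSE for $x(k)$ from the packets marked by $\omega$. The function $V_k$ is nonincreasing, and
$$\mathrm{tr}\,\bar\Sigma(k)\le V_k(\omega)\le\mathrm{poly}(k)\,e^{ak}.\tag{4}$$
Moreover $\mathbb E[\mathrm{tr}\,\Sigma_e(k)\mid\xi_e]=V_k(\xi_e)$, where only slots $0,\dots,k$ are used. The same holds for the user.

**Definition 2.** A law $q$ is a *thinning* of $p_e$ if there is a jointly stationary pair of binary processes $\xi'\le\xi$ with $\xi'\sim q$ and $\xi\sim p_e$. Define
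$$D=\min_{q\text{ thinning of }p_e}\ \lim_{n\to\infty}\frac1n\mathrm{KL}(q^n\|p_u^n)\ \in[0,\infty].\tag{5}$$
Define also $M=\limsup_{b\to\infty}b^{-1}\log M_b$, where $M_b$ is the value of the linear program
$$M_b=\max\big\{\mathbb E_eV:\ V\text{ nonincreasing on }\{0,1\}^b,\ 0\le V\le e^{ab},\ \mathbb E_uV\le1\big\}.\tag{6}$$

Thus $D$ measures how well the eavesdropper can imitate the user by discarding packets. Its finite version $D_b$ is the minimum of $\mathrm{KL}(\mathrm{law}(\omega')\|p_u^b)$ over random pairs $\omega'\le\omega$ with $\omega\sim p_e^b$. This is a convex program.

**Proposition 1.**

(a) The limit in (5) exists and the minimum is attained. If $D<\infty$, some minimizing pair satisfies, almost surely,
$$\frac1n\log\frac{q^n}{p_u^n}\big(\xi'(0),\dots,\xi'(n-1)\big)\to D .$$

(b) $D\ge(D_b-\log C_u)/b$ for every $b$, and $D_b/b\to D$.

(c) $D=0$ if and only if $p_u$ is a thinning of $p_e$.

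*Proof.* See the appendix.

## IV. Main result

**Theorem 1.** Let Assumptions 1 and 2 hold.

*Converse.* For every reliable code and every stationary ergodic eavesdropper,
$$\limsup_{k\to\infty}\frac1k\log\sigma_i(\Sigma_e(k))\le\min\{a_i,D\}\quad\text{a.s.},\qquad i=1,\dots,n_x,$$
$$\limsup_{k\to\infty}\frac1k\log\mathbb E\,\mathrm{tr}\,\Sigma_e(k)\le M .$$

*Universal code.* Let $h:\mathbb N_0\to\mathbb N_0$ be nondecreasing and unbounded. There is a code, depending only on the plant, the user link and $h$, whose $k$-th packet consists of a vector in $\mathbb R^{n_x}$ and at most $h(k)$ bits, with the following properties.

(i) Almost surely $\Sigma_u(k)=\Sigma_u^*(k)$ for all large $k$, and $\mathbb E\,\mathrm{tr}\,[\Sigma_u(k)-\Sigma_u^*(k)]\to0$. In particular, the code is reliable.

(ii) For every stationary ergodic eavesdropper,
$$\lim_{k\to\infty}\frac1k\log\sigma_i(\Sigma_e(k))=\min\{a_i,D\}\quad\text{a.s.},\qquad i=1,\dots,n_x .$$

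(iii) For every FSMC eavesdropper, $\lim_{k\to\infty}k^{-1}\log\mathbb E\,\mathrm{tr}\,\Sigma_e(k)=M$.

**Corollary 1.** Under Assumptions 1 and 2, the universal code achieves secrecy against every stationary ergodic eavesdropper against which any code does. These are the eavesdroppers with $D>0$.

*Proof.* If $D>0$, use (i), (ii) and Fatou's lemma. If $D=0$, Proposition 1(c) gives $\mathbb E_eV_k\le\mathbb E_uV_k$ for every code. ∎

**Remark 2.** The code in [4] attains the exponent $a$ once the user receives a packet that the eavesdropper misses. When this happens almost surely, acknowledgments therefore raise the best almost sure exponent of $\mathrm{tr}\,\Sigma_e(k)$ by exactly $\max\{0,a-D\}$.

### A. The universal code

The sensor adds fictitious disturbances with secret signs to its estimate. A receiver that lacks a sign of age $n$ in the $i$-th unstable direction pays an error of order $e^{a_in}$. The user can therefore afford to lack that sign on a set of patterns of probability somewhat below $e^{-a_in}$. We use secret sharing to deny the sign to patterns that are at least this unlikely for the user, as judged by a growing list of tests.

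**Tests.** A *test* is a triple $(b,o,f)$ with integers $0\le o<b$ and a nonincreasing $f:\{0,1\}^b\to\mathbb Z$ such that
$$f(0^b)\ge ab,\qquad C_u\,\mathbb E_ue^{f}\le1.\tag{7}$$
Its *blocks* are the intervals $[o+mb,\,o+(m+1)b)$ for $m\ge0$. The *score* $S(\omega;t,t')$ is the sum of $f(\omega_B)$ over the blocks $B\subset[t,t')$. By (2) and (7), $\mathbb E_ue^{S}\le1$. Hence
$$\mathbb P\big(S(\xi_u;t,t')>\theta\big)\le e^{-\theta}.\tag{8}$$

Lemmas 1–4 below are proved in the appendix.

**Lemma 1.** Put $K=1+\log(4C_u)$.

(a) For all large $b$ and every nonincreasing $G:\{0,1\}^b\to\mathbb R$ with $\mathbb E_ue^G\le2$, there is a test of length $b$ with $f\ge G-K$.

(b) For every stationary ergodic eavesdropper and every $\delta<D$, some test has $\mathbb E_ef\ge\delta b$.

The set of tests is countably infinite and does not depend on the eavesdropper. Fix an enumeration of it.

**Lemma 2.** Fix a test and an integer $\Lambda\ge1$. Let $n\ge1$ and $\theta$ be integers. Suppose that $0<t'-t\le\Lambda n$ and that the all-zero pattern has $S(0;t,t')\ge\theta+2n$. Then a sign can be encoded into random shares, placed in the packets of $[t,t')$, so that:

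* the shares marked by $\omega$ determine the sign if $S(\omega;t,t')\le\theta$;
* their law does not depend on the sign if $S(\omega;t,t')\ge\theta+2n$;
* the number of bits per packet is bounded in terms of the test and $\Lambda$ alone.

**Schedule.** Put $\ell_0=\lceil4+4/a\rceil$. Choose increasing integers $m_\ell$ for $\ell\ge\ell_0$, such that $m_\ell$ is at least $\ell^2$ and at least the length of each of the first $\ell$ tests. One more lower bound on $m_\ell$ is imposed in (10). Set $s_1=\ell_0m_{\ell_0}$ and, for $j\ge1$,
$$\ell_j=\max\{\ell\ge\ell_0:\ \ell m_\ell\le s_j\},\qquad n_j=\lfloor s_j/\ell_j\rfloor,\qquad s_{j+1}=s_j+n_j .$$
Then $\ell_j\to\infty$, $s_{j+1}/s_j\to1$, $n_j\ge m_{\ell_j}$, and $\ell_jn_j\le s_j\le2\ell_jn_j$.

Generation $j$ consists of independent fair signs $\kappa_{ji}\in\{\pm1\}$ for $i\le d$. They are *alive* during $[s_j,\ s_j+\ell_j^2n_j)$.

**Header.** For $0\le r<\ell_j^2$ define
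$$t_{jr}=s_j+rn_j,\qquad\theta_{jir}=\lceil a_i(r+1)n_j\rceil+n_j.\tag{9}$$
For each $(j,i,r)$, write $\kappa_{ji}$ as a uniformly random product of $\ell_j$ signs, one for each of the first $\ell_j$ tests. Share each factor by Lemma 2, using its test, the interval $[n_j,t_{jr})$, and the parameters $\theta=\theta_{jir}$, $n=n_j$, $\Lambda=3\ell_j^2$. Every such operation uses fresh randomness. The lemma applies because
$$S(0;n_j,t_{jr})\ge a(t_{jr}-n_j-2b)\ge a(\ell_j+r-3)n_j\ge a(r+1)n_j+4n_j\ge\theta_{jir}+2n_j .$$
The shares do not depend on the plant, so they can be sent before time $s_j$.

Consider the generations with $\ell_j=\ell$. Those that use packet $t$ have $t/(\ell+1)\le s_j\le2\ell t$, and each satisfies $s_{j+1}/s_j\ge1+1/(2\ell)$. Their number is therefore bounded in terms of $\ell$. Together they use at most $B_\ell$ bits of any packet, where $B_\ell$ does not depend on the sequence $(m_\ell)$. They use only packets $t\ge m_\ell$. We require
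$$h(m_\ell)\ge B_{\ell_0}+\dots+B_\ell.\tag{10}$$
Applying (10) to the largest $\ell$ present in packet $t$ shows that its header has at most $h(t)$ bits.

**Payload.** Choose $\phi_1,\dots,\phi_d\in\mathbb R^{n_x}$ as follows. For each $\mu>1$, the $\phi_i$ with $\mu_i=\mu$ form a basis of the real $A$-invariant subspace belonging to the eigenvalues of modulus $\mu$.

The estimate $\hat x(k)$ is linear in $x(0)$ and the noises. Let $H(k,s)$ be its coefficient of $w(s-1)$, which is zero for $k<s$. The vector sent at time $k$ is
$$z(k)=\hat x(k)+\sum_{\kappa_{ji}\text{ alive at }k}\kappa_{ji}\,H(k,s_j)\phi_i.\tag{11}$$

For $k\ge s$, the coefficient of $w(s-1)$ in $x(k)-\hat x(k)$ is $A^{k-s}-H(k,s)$. It is uniformly bounded, because $\bar\Sigma(k)$ is bounded and $Q\succ0$. Thus
$$\|H(k,s)\phi_i\|^2\le\mathrm{poly}(k)\,e^{a_i(k-s)}.\tag{12}$$

Call $\kappa_{ji}$ *hidden from* $\omega\in\{0,1\}^{k+1}$ if it is alive at time $k$ and the law of its shares marked by $\omega$ does not depend on its value. The next two lemmas concern individual patterns and use no model of the eavesdropper.

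**Lemma 3.** Fix a test and $\eta>0$. The following holds for all large $k$, all $\omega\in\{0,1\}^{k+1}$, and all $(j,i)$ with $\eta k\le s_j\le k$. If
$$S(\omega;0,t)\ge a_i(t-s_j)+\eta k\qquad\text{for all }t\in[s_j,k+1],\tag{13}$$
then $\kappa_{ji}$ is hidden from $\omega$.

**Lemma 4.** Let $I\subset\{1,\dots,d\}$, and suppose that signs $\kappa_{j(i)i}$, $i\in I$, are hidden from $\omega\in\{0,1\}^{k+1}$. Let $U$ have columns $A^{k-s_{j(i)}}\phi_i$ for $i\in I$. Then
$$\mathrm{Cov}\big(x(k)\mid\text{packets marked by }\omega\big)\succeq UU'/Y,$$
where $Y\ge1$ is a random variable with $\mathbb EY\le K_1$. The constant $K_1$ depends only on $Q$ and the $\phi_i$.

### B. Proof of Theorem 1

**Converse.** Let $\Pi$ be the orthogonal projection onto the real $A'$-invariant subspace belonging to the eigenvalues of modulus at most $\mu_i$. This subspace has dimension at least $n_x-i+1$. By the Courant–Fischer theorem, $\sigma_i(\Sigma_e(k))\le\mathrm{tr}\,\Pi\Sigma_e(k)\Pi$. Moreover,
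$$\mathbb E\,\mathrm{tr}\,\Pi\Sigma_e(k)\Pi\le\mathbb E\|\Pi x(k)\|^2\le\mathrm{poly}(k)\,e^{a_ik}.$$
Fact (F) gives the bound $a_i$.

Suppose $D<\infty$, and take the pair $\xi'\le\xi$ of Proposition 1(a). By reliability,
$$\mathbb E\Big[V_k(\xi')\,\frac{p_u^{k+1}(\xi')}{q^{k+1}(\xi')}\Big]\le\mathbb E_uV_k$$
is bounded in $k$. By (F) and monotonicity, almost surely
$$V_k(\xi)\le V_k(\xi')\le e^{Dk+o(k)} .$$
The same bound holds for $V_k(\xi_e)$, since $\xi_e$ and $\xi$ have the same law. The variable $\mathrm{tr}\,\Sigma_e(k)/V_k(\xi_e)$ has mean one, so (F) gives the bound $D$.

Finally, by (4) and reliability, $V_{b-1}$ divided by a suitable polynomial in $b$ is feasible in (6). Hence $\mathbb E_eV_{b-1}\le\mathrm{poly}(b)M_b$, which gives the bound $M$.

**Property (i).** Let $\kappa_{ji}$ be alive at time $t$, and put $r=\lfloor(t-s_j)/n_j\rfloor$. Say that the sign is *missed at $t$* if one of the first $\ell_j$ tests has $S(\xi_u;n_j,t_{jr})>\theta_{jir}$. If it is not missed, the user knows it at time $t$. By (8) and (9),
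$$\mathbb P(\kappa_{ji}\text{ missed at }t)\le\ell_j\,e^{-a_i(t-s_j)-n_j}.$$
Here $\ell_j\le t\le3\ell_j^2n_j\le3n_j^2$, and at most $dt$ signs are alive.

Let $\zeta(t)$ be the part of the sum in (11), at time $t$, that comes from missed signs. The signs are independent of each other and of the link. With (12), this gives
$$\mathbb P(\text{some sign is missed at }t)+\mathbb E\|\zeta(t)\|^2\le\mathrm{poly}(t)\,e^{-\sqrt{t/3}}.\tag{14}$$

Let $\tau\le k$ be the time of the user's last delivery. Almost surely $\tau\to\infty$ as $k\to\infty$. By (14) and the Borel–Cantelli lemma, no sign is missed at $\tau$ once $k$ is large. The user then knows $\hat x(\tau)$, so $\Sigma_u(k)=\Sigma_u^*(k)$.

At any time the user can form the estimate $A^{k-\tau}(\hat x(\tau)+\zeta(\tau))$, or zero if nothing has arrived. The signs are centered and independent of the plant and the link, so cross terms vanish. By (2),
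$$0\le\mathbb E\,\mathrm{tr}\,[\Sigma_u(k)-\Sigma_u^*(k)]\le C_u\sum_{t\le k}\|A^{k-t}\|^2p_u(0^{k-t})\,\mathbb E\|\zeta(t)\|^2 .$$
This tends to zero by (3) and (14).

**Property (ii).** By (i) and the converse, only lower bounds are needed. The law of total covariance gives $\Sigma_e(k)\succeq\bar\Sigma(k)$. This settles the cases $D=0$ and $i>d$.

Fix $0<\delta<D$ and take $(b,f)$ from Lemma 1(b). For each offset $o$, Birkhoff's theorem for the $b$-fold shift shows that $S(\xi_e;0,t)/t$ converges almost surely. The blocks of the $b$ offsets together are all the windows of length $b$. By ergodicity, the $b$ limits therefore sum to $\mathbb E_ef\ge\delta b$. So almost surely some offset satisfies
$$S(\xi_e;0,t)\ge\delta t-o(t).$$

Fix $\varepsilon\in(0,1)$. For $i\le d$ put
$$\beta_i=(1-\varepsilon)\min\{a_i,\delta\},\qquad\alpha_i=1-\beta_i/a_i\in[\varepsilon,1).$$
Let $j(i)$ be the first generation with $s_{j(i)}\ge\alpha_ik$, so that $s_{j(i)}=\alpha_ik+o(k)$. The affine function $\delta t-a_i(t-\alpha_ik)$ is at least $\varepsilon\delta k$ at $t=\alpha_ik$ and at $t=k$. Hence (13) holds for large $k$ with $\eta=\varepsilon\min\{\delta,1\}/2$. By Lemma 3, almost surely all $d$ chosen signs are hidden from the eavesdropper's pattern for all large $k$.

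Let $Y_k$ be the variable of Lemma 4 for her pattern when these signs are hidden, and let $Y_k=1$ otherwise. Then $\mathbb EY_k\le K_1$. By (F), almost surely $\Sigma_e(k)\succeq k^{-2}UU'$ for all large $k$.

Indices with the same modulus have the same $j(i)$. Thus $U$ is the full-rank matrix $[\phi_1\cdots\phi_d]$ times a block diagonal matrix. Its blocks are $A_\mu^{k-s_{j(i)}}$, where $A_\mu$ represents $A$ on the subspace of modulus $\mu=\mu_i$. Gelfand's formula for $A_\mu$ and $A_\mu^{-1}$ shows that all singular values of $A_\mu^n$ are $\mu^ne^{o(n)}$. Since $\beta_1\ge\dots\ge\beta_d$, we get $\sigma_i(UU')=e^{\beta_ik+o(k)}$. Letting $\varepsilon\downarrow0$ and $\delta\uparrow D$ along sequences proves (ii).

**Property (iii).** Choose $g\ge0$ and $c\in(0,1]$ such that $(P_e^{g+1})_{mn}\ge c\,\pi_{e,n}$ for all $m,n$. Take a large $b$, a maximizer $V$ in (6), and $b'=b+g$. Regard $G=\log\max\{V,1\}$ as a function on $\{0,1\}^{b'}$ that ignores the last $g$ slots. Then $G\le ab$ and $\mathbb E_ue^G\le2$. By Lemma 1(a), there is a test $(b',0,f)$ with $f\ge G-K$.

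For $\omega\in\{0,1\}^{k+1}$, let $W$ be the sum of $G(\omega_B)-K$ over the blocks $B\subset[0,k+1)$. Then $W\le a(k+1)$, and
$$S(\omega;0,t)\ge W-a(k+1-t)-ab'\qquad(t\le k+1).$$
Fix $\eta\in(0,1)$ and put
$$s^*=k+1-W/a+(1+2/a)\eta k\ \ge\ \eta k .$$

Suppose first that $s^*\le(1-\eta)k$. Let $j$ be the first generation with $s_j\ge s^*$. For large $k$ we have $s_j=s^*+o(k)\le k$. For $t\in[s_j,k+1]$,
$$S(\omega;0,t)\ge a(t-s^*)+(a+2)\eta k-ab'\ge a(t-s_j)+\eta k .$$
Lemmas 3 and 4, with Jensen's inequality, give
$$V_k(\omega)\ge\|A^{k-s_j}\phi_1\|^2/K_1\ge e^{W-(a+2)\eta k-o(k)} .$$

If instead $s^*>(1-\eta)k$, then $W<a+(2a+2)\eta k$, and we use the lower bound in (4). In both cases, uniformly in $\omega$,
$$V_k(\omega)\ge e^{W-(2a+2)\eta k-o(k)} .$$

Given the slots on which the earlier terms of $W$ depend, the mode at the start of the next block has law at least $c\pi_e$. Therefore
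$$\mathbb E_ee^W\ge(ce^{-K}M_b)^{\lfloor(k+1)/b'\rfloor}.$$
Letting $k\to\infty$ and then $\eta\downarrow0$ yields
$$\liminf_{k\to\infty}\frac1k\log\mathbb E_eV_k\ge\frac{\log M_b-K+\log c}{b+g}.$$
The upper limit of the right side as $b\to\infty$ is $M$. ∎

## V. Eavesdropper characterization

A model of the eavesdropper is now needed only to evaluate the guarantee. For a broad class of links, $D$ can be computed to any accuracy by convex programming.

**Proposition 2.** If the eavesdropper link is an FSMC and all entries of $P_u$ are positive, then for every $b$,
$$\frac{D_b-\log C_u}{b}\le D\le\frac{D_b+\log(C_e/c_u)}{b}.$$
For memoryless links with $0<\psi_e<\psi_u<1$,
$$D=\mathrm{kl}(\psi_e\|\psi_u),\qquad M=\max_{0\le x\le\psi_e}\Big[\min\{a,\mathrm{kl}(x\|\psi_u)\}-\mathrm{kl}(x\|\psi_e)\Big].$$

*Proof.* See the appendix.

An exact feasibility test of the kind sought in [2] does not exist for general codes.

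**Theorem 2.** Fix the scalar plant with $A=1.1$ and $L=Q=R=\Sigma_0=1$, and a memoryless user link with $\psi_u=1/2$. There is an integer $N$ for which the following problem is undecidable: given an eavesdropper FSMC with rational parameters and at most $N$ modes, does some code achieve secrecy?

*Proof.* See the appendix.

## VI. Example

Take the scalar plant with $A=1.1$ and $L=1$, so that $a\approx0.191$.

**Comparison of mechanisms.** Let the links be independent and memoryless, with the averages $\psi_u=0.413$ and $\psi_e=0.219$ used in [2].

Sending each measurement with probability $\lambda$ is reliable only if $1.21(1-\lambda\psi_u)<1$. The eavesdropper MSE then has exponent $\max\{0,\log[1.21(1-\lambda\psi_e)]\}$. Her almost sure exponent is zero, because her loss runs have logarithmic length. With Proposition 2, we obtain the following rounded values.

| Mechanism | Almost sure exponent | MSE exponent |
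|---|---|---|
| Random withholding, supremum over reliable $\lambda$ | 0 | 0.094 |
| Universal code, optimal without feedback | 0.084 | 0.165 |
| State-secrecy code [4], with acknowledgments | 0.191 | 0.191 |

**Averages are not enough.** Theorem 1 of [2] states that random withholding achieves secrecy exactly when $\psi_u>\psi_e$. Its proof uses one critical value for both links, but that value depends on the transition matrix.

For our plant, the MSE under random withholding is bounded if and only if
$$1.21\,\rho\big(P\,\mathrm{diag}(1-\lambda\gamma)\big)<1 .$$
Otherwise it diverges, as in Remark 1. For sufficiency, reset the estimate to $y(k)$ at each delivery. This filter has a constant gain, so the criterion also holds for the jump filters of [2]. Both implications of the stated theorem fail.

*First pair.* The user is memoryless with $\psi_u=1/2$. The eavesdropper has $\gamma_e=(0,1)$ and transition rows $(0.9,\,0.1)$ and $(0.01,\,0.99)$, so $\psi_e=10/11>\psi_u$. Yet $\lambda=1$ achieves secrecy, because $1.21\cdot0.5<1<1.21\cdot0.9$.

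For this pair, every thinning gives $0^{10}$ a probability of at least $0.9^9/11$. By Proposition 1(b),
$$D\ge\tfrac1{10}\,\mathrm{kl}\big(0.9^9/11\,\|\,2^{-10}\big)>0.009 .$$
Under the universal code her error therefore grows exponentially almost surely, although she receives 91% of the packets and the user only half.

*Second pair.* The user has $\gamma_u=(0,1)$ and transition rows $(0.8,\,0.2)$ and $(0.1,\,0.9)$. Then $\psi_u=2/3$ and Assumption 2 holds. The eavesdropper is memoryless with $\psi_e=0.6<\psi_u$. Her MSE diverges only if $\lambda<0.29$. For such $\lambda$ the user's spectral radius exceeds $0.86>1/1.21$, so no withholding probability achieves secrecy.

## VII. Conclusion

Without feedback or keys, the best almost sure exponents of the eavesdropper's error are the open-loop exponents truncated at $D$. One code attains them for all stationary ergodic eavesdroppers, even though deciding whether $D>0$ is impossible for FSMCs.

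The results are asymptotic and rely on unquantized payloads and a known user link. The code is time-varying, its memory grows, and its constants are large. We leave open whether a header of bounded length can attain the exact exponents.

## Appendix

### Proof of Proposition 1

(a) Let $q$ be stationary. By subadditivity of entropy and (2), the sequence $\mathrm{KL}(q^n\|p_u^n)-\log C_u$ is superadditive. Fekete's lemma gives
$$\mathcal D(q):=\lim_n\frac{\mathrm{KL}(q^n\|p_u^n)}n=\sup_n\frac{\mathrm{KL}(q^n\|p_u^n)-\log C_u}{n}.\tag{15}$$
Hence $\mathcal D$ is weakly lower semicontinuous. It is also affine, because the relative entropy of a mixture of two laws differs by at most $\log2$ from the mixture of their relative entropies.

The stationary laws of pairs $\xi'\le\xi$ with $\xi\sim p_e$ form a nonempty compact convex set $\mathcal J$. So the minimum is attained. If it is finite, the minimizers form a compact face of $\mathcal J$, which contains an extreme point of $\mathcal J$ by the Krein–Milman theorem.

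Since $p_e$ is ergodic, any two stationary laws with a proper mixture in $\mathcal J$ both lie in $\mathcal J$. The extreme point is therefore ergodic, and so is its marginal $q$.

By the Shannon–McMillan–Breiman theorem, $n^{-1}\log q^n(\xi')$ converges almost surely to the limit of its means. By Kingman's theorem for the subadditive process $\log(C_up_u^n(\xi'))$, so does $n^{-1}\log p_u^n(\xi')$. The difference of the two limits is $\mathcal D(q)=D$.

(b) The inequality follows from (15), because $q^b$ is feasible for $D_b$ whenever $q$ is a thinning. It remains to prove $D\le D':=\liminf_bD_b/b$ when $D'<\infty$.

Take an optimal pair for $D_b$, extend it by zeros, and average the laws of its shifts by $0,\dots,b-1$. Along a subsequence with $D_b/b\to D'$, these averages converge to an element of $\mathcal J$. Let $q$ be its first marginal.

Fix $n$, and let $q_{b,t}$ be the law of the thinned pattern on $[t,t+n)$. For each of the $n$ offsets, cut $[0,b)$ into consecutive intervals of length $n$, leaving fewer than $2n$ slots. Subadditivity of entropy and (2) give
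$$D_b\ge\sum_{\text{intervals }[t,t+n)}\big[\mathrm{KL}(q_{b,t}\|p_u^n)-\log C_u\big]-2n\log2 .$$
Sum over the offsets and divide by $b$. Convexity and lower semicontinuity of relative entropy yield $nD'\ge\mathrm{KL}(q^n\|p_u^n)-\log C_u$. By (15), $D\le\mathcal D(q)\le D'$.

(c) If $p_u$ is a thinning, then $D=0$. Conversely, if $\mathcal D(q)=0$, then (15) bounds $\mathrm{KL}(q^n\|p_u^n)$ by $\log C_u$ for all $n$. So $\mathrm{KL}(q\|p_u)<\infty$ and $q\ll p_u$. Since $q$ is stationary and $p_u$ is ergodic, $q=p_u$. ∎

### Proof of Lemma 1

(a) Start with $f=\lfloor G-\log(4C_u)\rfloor$. Then $f\ge G-K$ and $\mathbb E_ue^f\le1/(2C_u)$. If necessary, raise $f(0^b)$ to $\lceil ab\rceil$. This preserves monotonicity and adds at most $e^{ab+1}p_u(0^b)$ to $\mathbb E_ue^f$. By (3), the added term is below $1/(2C_u)$ for large $b$.

(b) We use the formula
$$\mathrm{KL}(q\|p_u^b)=\sup_G\big[\mathbb E_qG-\log\mathbb E_ue^G\big].$$
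The bracket is continuous, linear in $q$ and concave in $G$. The laws $q$ feasible for $D_b$ form a compact convex set. Sion's minimax theorem therefore lets us exchange the minimum over $q$ with the supremum over $G$.

The minimum of $\mathbb E_qG$ is $\mathbb E_e\underline G$, where $\underline G(\omega)=\min_{\omega'\le\omega}G(\omega')$. This function is nonincreasing and at most $G$. Hence
$$D_b\le\sup\{\mathbb E_eG:\ G\text{ nonincreasing},\ \mathbb E_ue^G=1\}.$$
By Proposition 1(b), $D_b>\delta b+K$ for large $b$. Now apply (a). ∎

### Proof of Lemma 2

Write $S(\omega)$ for $S(\omega;t,t')$. Put $J=f(0^b)-f(1^b)$ and $T=S(0)-\theta-n$, so that $T\ge n$. A *label* is a pair $(B,m)$ with a block $B\subset[t,t')$ and $1\le m\le J$. There are at most $J\Lambda n$ labels.

Say that $\omega$ *opens* $(B,m)$ if $f(\omega_B)\le f(0^b)-m$. Then $\omega$ opens exactly $S(0)-S(\omega)$ labels. This number is at least $T+n$ if $S(\omega)\le\theta$, and at most $T-n$ if $S(\omega)\ge\theta+2n$.

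*Outer sharing.* Let $\mathbb F$ be the field with $2^{J\Lambda+1}$ elements. Draw independent uniform vectors in $\mathbb F^T$: one vector $\chi_0$, and one vector $\chi_\nu$ for each label $\nu$.

For a fixed set of at least $T+n$ labels, the vectors fail to span $\mathbb F^T$ with probability at most $|\mathbb F|^T|\mathbb F|^{-T-n}=|\mathbb F|^{-n}$. For a fixed set of at most $T-n$ labels, their span contains $\chi_0$ with probability at most $|\mathbb F|^{-n}$. There are at most $2^{J\Lambda n}<|\mathbb F|^n$ sets, so some choice avoids all these events. Fix such a choice. The empty set shows that $\chi_0\ne0$.

Identify the sign with an element $\kappa\in\{0,1\}\subset\mathbb F$. Draw $X\in\mathbb F^T$ uniformly subject to $\langle\chi_0,X\rangle=\kappa$, and give label $\nu$ the value $\langle\chi_\nu,X\rangle$. Any $T+n$ values determine $X$, and hence $\kappa$.

For a set of at most $T-n$ labels, some $X_0$ annihilates their vectors and has $\langle\chi_0,X_0\rangle=1$. Translation by $X_0$ shows that the law of their values does not depend on $\kappa$.

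*Inner sharing.* Consider a label $(B,m)$ and a pattern $\omega'\in\{0,1\}^b$ with $f(\omega')\le f(0^b)-m$. Such a pattern is nonzero. Write the value of the label as a fresh uniformly random sum, with one summand placed in each packet of $B$ marked by $\omega'$. Do this for all labels and all such $\omega'$.

If $\omega$ opens the label, the sum for $\omega'=\omega_B$ reveals its value. Otherwise, since $f$ is nonincreasing, none of these $\omega'$ satisfies $\omega'\le\omega_B$. Every sum then lacks a summand, and the visible summands are independent and uniform.

Thus $\omega$ reveals the values of the opened labels and nothing else. Each packet carries at most $J2^b(J\Lambda+1)$ bits. ∎

### Proof of Lemma 3

All estimates are uniform in $\omega,j,i,r$. Since $s_j\ge\eta k$, we have $\ell_j\to\infty$ as $k\to\infty$. Hence $n_j\le k/\ell_j=o(k)$, and for large $k$ the fixed test is among the first $\ell_j$. Also $\ell_j^2n_j\ge\ell_js_j/2>k$, so the sign is alive at time $k$.

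Extend $\omega$ by zeros, which accounts for the shares not yet sent. Since $f(0^b)\ge ab$, for $t>k+1$ we have
$$S(\omega;0,t)\ge S(\omega;0,k+1)+a(t-k-1)-O(1).$$
As $a\ge a_i$, inequality (13) therefore holds for all $t\ge s_j$, up to an additive constant.

Removing the blocks that meet $[0,n_j)$ changes a score by at most $n_j\max|f|$. So for every $r$,
$$S(\omega;n_j,t_{jr})\ge a_irn_j+\eta k-o(k)\ge a_irn_j+(a+4)n_j\ge\theta_{jir}+2n_j .$$
By Lemma 2, for each $r$ the marked shares reveal nothing about the factor assigned to the fixed test. The other factors are jointly independent of $\kappa_{ji}$. Different values of $r$ use independent randomness, so $\kappa_{ji}$ is hidden. ∎

### Proof of Lemma 4

Let $\kappa=(\kappa_i)_{i\in I}$ collect the hidden signs, and define
$$\tilde w(t)=w(t)+\sum_{i\in I:\ s_{j(i)}=t+1}\kappa_i\phi_i .$$
Let $\mathcal G$ be generated by $x(0)$, the sequences $v$ and $\tilde w$, all other signs, and the headers marked by $\omega$.

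Each hidden sign is alive from its birth until time $k$. By (11) and the definition of $H$, the vectors $z(0),\dots,z(k)$ are therefore $\mathcal G$-measurable. So is $x(k)+U\kappa$, which is the state driven by $\tilde w$. Hence
$$\mathrm{Cov}(x(k)\mid\mathcal G)=U\,\mathrm{Cov}(\kappa\mid\mathcal G)\,U' .$$

The other signs and the marked headers are jointly independent of $(\kappa,x(0),v,w)$. The posterior of $\kappa$ given $\mathcal G$ is thus proportional to the Gaussian likelihood of $\tilde w(t)$ at the times $t=s_{j(i)}-1$, of which there are at most $d$. The ratio of any two posterior probabilities is at most
$$Y_0=\exp\Big(K_0\big(1+\textstyle\sum_t\|\tilde w(t)\|\big)\Big),$$
where the sum is over those times and $K_0$ depends only on $Q$ and the $\phi_i$. Each $\tilde w(t)$ is Gaussian plus a bounded vector, so $\mathbb EY_0\le K_1$ for a constant $K_1$ of the same kind.

Every value of $\kappa$ has posterior probability at least $2^{-|I|}/Y_0$. The posterior is therefore a mixture that contains the uniform law with weight $1/Y_0$. Its covariance is at least $1/Y_0$ times the identity.

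Let $Y$ be the conditional mean of $Y_0$ given the marked packets. These packets are $\mathcal G$-measurable, so the law of total covariance and Jensen's inequality give the claim. ∎

### Proof of Proposition 2

The lower bound is Proposition 1(b). For the upper bound, apply an optimal thinning kernel for $D_b$, with output law $q_b$, independently to $m$ consecutive intervals of length $b$. By (2) for each link, the resulting law is at most $C_e^m\,q_b^{\otimes m}$, while $p_u^{mb}\ge c_u^m\,(p_u^b)^{\otimes m}$. Hence
$$D_{mb}\le m\big(D_b+\log(C_e/c_u)\big).$$
Divide by $mb$ and let $m\to\infty$. For memoryless links all three constants equal one, so $D=D_1=\mathrm{kl}(\psi_e\|\psi_u)$.

For $M$, consider the patterns with $xb$ deliveries. Their total $p_e$-probability is at most $e^{-b\,\mathrm{kl}(x\|\psi_e)}$, and on them
$$p_e/p_u=e^{b[\mathrm{kl}(x\|\psi_u)-\mathrm{kl}(x\|\psi_e)]}.$$
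By the two constraints in (6), they contribute at most $e^{bF(x)}$ to $\mathbb E_eV$, where
$$F(x)=\min\{a,\mathrm{kl}(x\|\psi_u)\}-\mathrm{kl}(x\|\psi_e).$$
There are $b+1$ values of $x$, and $F$ is nonincreasing on $[\psi_e,1]$. This gives the upper bound.

For $x\le\psi_e$, let $V$ equal $e^{b\min\{a,\mathrm{kl}(x\|\psi_u)\}}$ on the patterns with at most $xb$ deliveries, and zero elsewhere. It is feasible by the Chernoff bound, and $\mathbb E_eV=e^{bF(x)+o(b)}$. ∎

### Proof of Theorem 2

We use the following form of the emptiness problem for probabilistic automata [17, Thm. 1(c)]. An automaton has 18 states, two letters, rational stochastic transition matrices, a rational initial law and one accepting state. Let $\mathrm{acc}(\mathsf w)$ be the probability that it accepts the word $\mathsf w$. It is undecidable whether $\mathrm{acc}(\mathsf w)>1/18$ for some $\mathsf w$.

*The link.* Encode the two letters as $100$ and $010$. The *record* of a word is
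$$\mathsf R(\mathsf w)=110\ \mathrm{enc}(\mathsf w)\ 11 .$$
A record contains $11$ only at its two ends and never contains $0^4$. Put $\Delta(\mathsf w)=(\mathrm{acc}(\mathsf w)-1/18)/4$.

We build a link whose conditional loss probability, given all past outcomes, is $1/2+\Delta(\mathsf w)$ if the past ends in $\mathsf R(\mathsf w)$, and $1/2$ otherwise. A finite machine generates it as follows.

* Whenever the outcomes end in $110$, it draws an automaton state from the initial law.
* After each complete letter, it applies that letter's random transition.
* After a complete record, it produces a loss with probability $1/2+(\mathbf 1_{\{\text{accepting}\}}-1/18)/4$. All other outcomes are fair.
* It discards the stored state once that outcome is produced, or as soon as the current string ceases to be a prefix of a record.

At most one automaton state is stored at a time, and it influences no outcome until its record is complete. Its conditional law at that moment is therefore the law of the automaton after reading $\mathsf w$, as required.

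Take as mode the pair of machine state and current outcome, with $\gamma\in\{0,1\}$. Both outcomes always have positive probability, and four losses bring the machine to a fixed idle state. Hence the mode (idle, loss) is reachable from every mode and has a self-loop. Restricting to the modes reachable from it gives an FSMC. This FSMC is rational, is computable from the automaton, and has a bounded number of modes.

*Case 1: $\Delta(\mathsf w)\le0$ for all $\mathsf w$.* In the two-sided stationary process, the delivery probability $\vartheta_k$ given the past is always at least $1/2$. Keep a delivery at time $k$ with probability $1/(2\vartheta_k)$, using independent randomness. The result is an i.i.d. fair sequence, so $D=0$.

*Case 2: $\Delta(\mathsf w)>0$ for some $\mathsf w$.* Let $\mathcal E_m$ be the set of patterns
$$\omega\le0^4\,\big(\mathsf R(\mathsf w)\,0^4\big)^m .$$
A record that ends inside such an $\omega$ cannot contain $0^4$, so it lies within one copy of $\mathsf R(\mathsf w)$. Its two occurrences of $11$ must be those of the copy. The two letter codes are incomparable, so the record is the intact copy, and it is followed by a loss.

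Hence $p_e(\omega)/p_u(\omega)$ equals $16\,p_e(0^4)$ times a factor $1+2\Delta(\mathsf w)$ for each intact copy. Under $p_u$ conditioned on $\mathcal E_m$, the copies are intact independently, each with probability $2^{-|\mathsf w|-4}$. Therefore
$$\frac{p_e(\mathcal E_m)}{p_u(\mathcal E_m)}=16\,p_e(0^4)\big(1+2^{-|\mathsf w|-3}\Delta(\mathsf w)\big)^m\to\infty .$$
Thinning can only increase the probability of $\mathcal E_m$. So $p_u$ is not a thinning of $p_e$, and $D>0$ by Proposition 1(c).

Assumptions 1 and 2 hold for the fixed plant and user link. By Corollary 1, some code achieves secrecy exactly in Case 2. A decision procedure for secrecy would thus decide the emptiness problem. ∎
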